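\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Sharp Dimension Barrier for the $\ell_1$-Penalized Riemannian Approach to $k$-Means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Wei, Gallivan, and Van Dooren cluster $n$ points into $q$ groups by minimizing the $k$-means cost plus $\lambda\|X\|_1$ over the orthonormal $n\times q$ matrices whose span contains the all-ones vector. This paper shows that the dimension $d$ of the data limits the number of large clusters that a global minimizer of this model can represent, whatever $\lambda>0$ is chosen. For arbitrary data, a partition into $q$ clusters of equal size $m$ can be a global minimizer only if $q\le(2/\pi+o(1))d^2$ as $d,m\to\infty$. The constant $2/\pi$ is optimal. If $q\le(2/\pi-\epsilon)d^2$ and the data consist of $q$ standard Gaussian centers, each repeated $m$ times, then with probability tending to one as $d\to\infty$, the true partition is the only global minimizer for all sufficiently small $\lambda$, up to the signs and order of its columns. The rounding step of the approach gains at most a logarithmic factor: if $n$ is large compared with $d^2q^3$, then it places $99\%$ of the points in $O(d^2\log(2d))$ clusters, for arbitrary data and every global minimizer.
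\end{abstract}

\section{Introduction}

Many discrete problems can be written as optimization problems over sparse matrices with orthonormal columns. Replacing the sparsity constraint by a one norm penalty gives a nonsmooth problem on a manifold, to which Riemannian proximal gradient methods apply~\cite{CMSZ20}. For clustering, this program was carried out by Huang, Wei, Gallivan, and Van Dooren~\cite{HWGV22}. They derived the geometry of the feasible set and an inexact method that converges to stationary points. The relation between the penalized model and the clustering problem was established only conditionally: a point sufficiently close to a partition is rounded to that partition~\cite[Lemma~1.2]{HWGV22}. The choice of the penalty parameter and of the number of clusters was left for future work.

We ask how far this relation can be improved for $k$-means when the penalty parameter is chosen in the best possible way. The model under study is
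\begin{equation}\label{prob}
\min_{X\in\F}\; F_\lambda(X):=f(X)+\lambda\|X\|_1,\qquad f(X)=\|A-XX^TA\|^2,
\end{equation}
where the rows of $A\in\R^{n\times d}$ are the data points, $\lambda>0$, $\|\cdot\|$ is the Frobenius norm, $\|X\|_1=\sum_{ij}|X_{ij}|$, and
\[
\F=\{X\in\R^{n\times q}: X^TX=I_q,\ \one\in\spn(X)\}.
\]

\subsection{Applications}

A partition of the points into nonempty clusters $C_1,\dots,C_q$ is encoded by the matrix $Y\in\F$ whose $j$-th column is the indicator vector of $C_j$ divided by $\sqrt{|C_j|}$. The value $f(Y)$ is the $k$-means cost of the partition. We call $Y$, and any matrix obtained from it by changing signs of columns, a \emph{partition matrix}. It is \emph{balanced} if all clusters have the same size. A general $X\in\F$ is \emph{rounded} as in~\cite{HWGV22}: point $i$ is assigned to an index $j$ that maximizes $|X_{ij}|$. Ties may be broken arbitrarily.

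The limitation studied here is already visible on data without noise.

\begin{example}[Ideal data]\label{ex:ideal}
Let $g_1,\dots,g_q\in\R^d$ be distinct centers, and repeat each of them $m$ times, so that $n=qm$. If $G\in\R^{q\times d}$ has rows $g_a^T$ and $Y$ is the nonnegative matrix of the true partition, then $A=\sqrt m\,YG$. The true partition is the only one with zero cost, and $F_\lambda(Y)=\lambda q\sqrt m$.
\end{example}

\begin{example}[Three clusters on a line]\label{ex:line}
Take ideal data with the centers $-1,0,1\in\R$. The vectors
\[
x_1=Y(2,1,0)^T/\sqrt5,\qquad x_2=Y(-1,2,5)^T/\sqrt{30}
\]
are orthonormal, and their span contains $\one$ and $A$. Let $x_3$ have entries $1/\sqrt2$ and $-1/\sqrt2$ at two points of one cluster, and zeros elsewhere. Then $X=(x_1\ x_2\ x_3)\in\F$ satisfies $f(X)=0$ and
\[
\|X\|_1=\Big(\frac3{\sqrt5}+\frac8{\sqrt{30}}\Big)\sqrt m+\sqrt2<3\sqrt m\qquad\text{for } m\ge52 .
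\]
For such $m$, there is no $\lambda>0$ for which the true partition is a global minimizer of~\eqref{prob}.
\end{example}

\paragraph{Connections between the dimension and the number of clusters}
The cost $f$ vanishes as soon as $\spn(X)$ contains the columns of $A$. Together with $\one$, this requires only $d+1$ columns of $X$, whose total one norm need not exceed about $d\sqrt{2n/\pi}$. The other columns can be spent on single points. A balanced partition has one norm $\sqrt{qn}$, so it loses this comparison when $q$ exceeds about $(2/\pi)d^2$. The main result of this paper is that, for ideal data with Gaussian centers, nothing else beats the true partition below this value.

\subsection{Our contribution}

For $m\ge2$, let $q_*(d,m)$ be the largest $q$ for which some data set of $qm$ points in $\R^d$ and some $\lambda>0$ make a balanced partition matrix a global minimizer of~\eqref{prob}. We prove that
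\begin{equation}\label{eq:main}
\Big(\frac2\pi-o(1)\Big)d^2\;\le\; q_*(d,m)\;\le\;\frac{K}{(1-m^{-1/2})^2},
\end{equation}
where $K\le(d+1)^2$ is an explicit constant with $K=(2/\pi+o(1))d^2$, and the $o(1)$ terms refer to $d\to\infty$ and do not depend on $m$. Hence $q_*(d,m)=(2/\pi+o(1))d^2$ as $d,m\to\infty$. The results are the following.

\begin{itemize}
\item The upper bound holds in every dimension, for all data and all $\lambda>0$ (Theorem~\ref{th:norm}). In the plane $K=27/4$, so a partition into seven or more large clusters of equal size is never a global minimizer. When $q/d^2$ and $m$ are large, the minimizers are nearly orthogonal to all balanced partition matrices. The closeness hypothesis of~\cite[Lemma~1.2]{HWGV22} then cannot be met for such a partition by tuning $\lambda$.

\item Rounding a global minimizer places all but a fraction $\epsilon$ of the points in at most $\lceil K\log(8K/\epsilon)\rceil$ clusters, provided that $n\ge64Kq^3/\epsilon^2$ (Theorem~\ref{th:round}). This also holds for all data and all $\lambda>0$, and the number of these clusters does not depend on $q$.

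\item The lower bound is attained, with probability tending to one as $d\to\infty$, by ideal data with standard Gaussian centers and all sufficiently small $\lambda$ (Theorem~\ref{th:recovery}). For each such $\lambda$, exactness persists under sufficiently small perturbations of the data.
\end{itemize}

These statements concern global minimizers, and they are informative when $q$ is large compared with $d$. They do not restrict the graph problems tested in~\cite{HWGV22}, where the matrices in the objective need not have low rank.

\subsection{Related work}

Carson, Mixon, and Villar~\cite{CMV17} formulated $k$-means on $\F$ with a quadratic penalty on the negative entries. The one norm penalty was used for community detection in~\cite{WHGV21} and for general clustering objectives in~\cite{HWGV22}. Exact penalties for nonnegative orthogonality constraints without the condition $\one\in\spn(X)$ are studied in~\cite{JMWC19}.

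The closest work is that of Xu, Jiang, Zhang, Liu, and So~\cite{XJZLS26}. They point out that~\eqref{prob} need not have the same global minimizers as $k$-means. They then subtract from $\|X\|_1$ the sum of the $n$ largest magnitudes in $X$, and prove that the resulting penalty is exact on $\F$ for $\lambda>8q^2\sqrt n\|A\|_2^2$. Their theorem shows that the barrier~\eqref{eq:main} is caused by the penalty and not by the manifold. It does not say when~\eqref{prob} itself succeeds or fails. We are not aware of an earlier bound in terms of $d$ on the number of clusters that~\eqref{prob} can represent.

Several of our tools are classical. The spherical average in Lemma~\ref{le:basis} is the one that appears in the study of projection constants~\cite{Gru60}. Dual certificates, coherence estimates, and the splitting of a vector into sorted blocks come from compressed sensing~\cite{FR13}. Lemma~\ref{le:width} is a mean width analogue of Vaaler's theorem on sections of the cube~\cite{Vaa79}. A surface area analogue is given in~\cite{Zwi26}, which also describes the earlier decomposition arguments of Rogers and Karasev. We use Lemma~\ref{le:width} only as a tool, claim no priority for it, and include a full proof.

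\subsection{Organization}

Section~\ref{sec:notation} fixes the notation and lists the standard facts that are used. Section~\ref{sec:upper} proves the two bounds that hold for all data. Section~\ref{sec:lower} proves exact recovery up to the threshold. Section~\ref{sec:con} concludes with the questions that remain open.

\section{Notation and Preliminaries}\label{sec:notation}

The Euclidean inner product and norm of vectors and matrices are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. The spectral norm is $\|\cdot\|_2$, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise. The columns of $X$ are $x_1,\dots,x_q$, and $X_J$ is the submatrix of the columns indexed by $J$. The canonical basis vectors are $e_1,e_2,\dots$, and logarithms are natural. Since $\F$ is compact, Problem~\eqref{prob} has a global minimizer.

Let $c_0=\sqrt{2/\pi}$. For $u$ uniformly distributed on the unit sphere of $\R^r$, put
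\[
\gamma_r=\E|u_1|,\qquad K_r=r^3\gamma_r^2,\qquad K=K_{d+1}.
\]
Since $1\le\|u\|_1\le\sqrt r$, we have $r\le K_r\le r^2$. For a standard Gaussian vector $g\in\R^r$, it holds that $c_0=\E|g_1|=\gamma_r\E\|g\|$. Therefore $K_r=(2/\pi+o(1))r^2$. Also $\gamma_3=1/2$, so $K_3=27/4$.

The following facts are used in Section~\ref{sec:lower}.
\begin{enumerate}
\item[(F1)] If $h$ is $\Lambda$-Lipschitz and $g$ is a standard Gaussian vector, then each of the events $\pm(h(g)-\E h(g))\ge t$ has probability at most $e^{-t^2/(2\Lambda^2)}$. The spectral norm of a $p\times d$ standard Gaussian matrix exceeds $\sqrt p+\sqrt d+t$ with probability at most $e^{-t^2/2}$~\cite{DS01}.
\item[(F2)] The unit ball of an $N$-dimensional normed space contains a $\rho$-net with at most $(1+2/\rho)^N$ elements~\cite{FR13}.
\item[(F3)] Marginals of log-concave densities are log-concave~\cite{Pre73}. A log-concave density $p$ on $[0,\infty)$ has a nondecreasing hazard rate $p(x)/\int_x^\infty p$~\cite{BB05}.
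\item[(F4)] If $\varphi$ and $\Phi$ are the standard normal density and distribution function, then $\psi=\varphi/\Phi$ is convex on $\R$~\cite{Sam53}.
\end{enumerate}

\section{Structure of the Global Minimizers}\label{sec:upper}

Throughout this section, $A\in\R^{n\times d}$ and $\lambda>0$ are arbitrary, $r=d+1$, and $r\le q\le n$. Let $\mathcal D$ be the span of $\one$ and the columns of $A$, so that $\dim\mathcal D\le r$. Lemma~\ref{le:basis} provides the bases from which all competitors are built.

\begin{lemma}\label{le:basis}
Let $\mathcal V\subseteq\R^p$ be a subspace of dimension $r$, and let $w\in\R^p$ be nonnegative. Then $\mathcal V$ has an orthonormal basis $b_1,\dots,b_r$ with
\[
\sum_{i=1}^r\sum_{j=1}^p w_j|(b_i)_j|\le\sqrt{K_r}\,\|w\|.
\]
\end{lemma}

\begin{proof}
Choose the basis uniformly at random, and let $P$ be the orthogonal projection onto $\mathcal V$. Each $b_i$ is uniform on the unit sphere of $\mathcal V$, so $\E|(b_i)_j|=\gamma_r\|Pe_j\|$. Since $\sum_j\|Pe_j\|^2=r$, the Cauchy--Schwarz inequality bounds the expectation of the double sum by $r\gamma_r\sqrt r\,\|w\|$.
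\end{proof}

Theorem~\ref{th:norm} gives the upper bound in~\eqref{eq:main}. The case $q\le d$ needs no argument there, because $d<K$.

\begin{theorem}\label{th:norm}
Every global minimizer $X$ of~\eqref{prob} satisfies
\begin{equation}\label{eq:norm}
\|X\|_1\le\sqrt{Kn}+q .
\end{equation}
If $n=qm$ and $Y$ is any balanced partition matrix, then
\[
\|X-Y\|^2\ge2q\Big(1-\sqrt{K/q}-1/\sqrt m\Big).
\]
In particular, $X$ is not a balanced partition matrix if $q(1-m^{-1/2})^2>K$.
\end{theorem}

\begin{proof}
Delete the first $q-r$ coordinates from the vectors of $\mathcal D$, and enlarge the resulting space to an $r$-dimensional subspace of $\R^{n-q+r}$. By Lemma~\ref{le:basis} with unit weights, this subspace has an orthonormal basis of total one norm at most $\sqrt{Kn}$. Pad these vectors with zeros and append $e_1,\dots,e_{q-r}$. The resulting matrix $X'$ is orthonormal and its span contains $\mathcal D$. Hence $X'\in\F$ and $f(X')=0$, and
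\[
\lambda\|X\|_1\le F_\lambda(X)\le F_\lambda(X')\le\lambda(\sqrt{Kn}+q).
\]
The second claim follows from $\|X-Y\|^2=2q-2\ip XY$ and $\ip XY\le\|X\|_1/\sqrt m$.
\end{proof}

A matrix far from every balanced partition matrix could still be rounded to a balanced partition. To control this, the comparison is applied to each subset of the columns.

\begin{lemma}\label{le:subset}
Let $X$ be a global minimizer of~\eqref{prob}, and let $w_j=\|x_j\|_1$. For every $J\subseteq\{1,\dots,q\}$,
\begin{equation}\label{eq:subset}
\sum_{j\in J}w_j\le\Big(K\sum_{j\in J}w_j^2\Big)^{1/2}+q^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
If $|J|<r$, then~\eqref{eq:subset} follows from the Cauchy--Schwarz inequality and $r\le K$. Otherwise, choose an $r$-dimensional subspace $\mathcal V\subseteq\R^{J}$ that contains $X_J^T\mathcal D$. Let $b_1,\dots,b_r$ be its basis from Lemma~\ref{le:basis} for the weights $(w_j)_{j\in J}$. Replace the columns of $X_J$ by the $r$ orthonormal vectors $X_Jb_i$. By the triangle inequality, their total one norm is at most $(K\sum_{j\in J}w_j^2)^{1/2}$.

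Next, restore the number of columns to $q$, one column at a time. Given fewer than $q$ vectors, there is a unit vector orthogonal to all of them that is supported on the first $q$ coordinates. Its one norm is at most $\sqrt q$. Call the completed matrix $X'$.

For $y\in\mathcal D$, the vector $XX^Ty=X_{J^c}X_{J^c}^Ty+X_J(X_J^Ty)$ belongs to $\spn(X')$. Taking $y=\one$ shows that $X'\in\F$. Taking the columns of $A$ shows that $f(X')\le f(X)$. The optimality of $X$ gives $\|X\|_1\le\|X'\|_1$, which implies~\eqref{eq:subset}.
\end{proof}

Theorem~\ref{th:round} turns~\eqref{eq:subset} into a geometric decay of the cluster sizes.

\begin{theorem}\label{th:round}
Round any global minimizer of~\eqref{prob}. For $1\le k\le q$, the fraction of the points outside the $k$ largest clusters is at most
\begin{equation}\label{eq:round}
4Ke^{-k/K}+4\sqrt{Kq^3/n}.
\end{equation}
If $n=qm$, then the fraction of the points on which the rounded partition agrees with any given balanced partition, under any one-to-one matching of the clusters, is at most
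\[
\frac{K(\log q+5)}{q}+4q\sqrt{K/m}.
\]
\end{theorem}

\begin{proof}
We may assume that $n\ge Kq^3$, since otherwise~\eqref{eq:round} exceeds one. Order the columns so that $w_1\ge\dots\ge w_q$. Put $T_k=\sum_{j>k}w_j$ and $\tau=q^{3/2}$. For $0\le k<q$, Lemma~\ref{le:subset} gives
\[
T_k\le\sqrt{Kw_{k+1}T_k}+\tau .
\]
It follows that $T_k-2\tau\le Kw_{k+1}$. This is clear if $T_k\le\tau$, and otherwise it follows from $(T_k-\tau)^2/T_k\ge T_k-2\tau$. Therefore $T_{k+1}-2\tau\le(1-1/K)(T_k-2\tau)$, and
\begin{equation}\label{eq:tail}
T_k\le e^{-k/K}T_0+2\tau .
\end{equation}

Let $\alpha=X^T\one$. Then $X\alpha=\one$ and $\|\alpha\|_1\le\|X\|_1=T_0$. Hence every row of $X$ has an entry of magnitude at least $1/T_0$. Each point assigned to a column $j>k$ thus contributes at least $1/T_0$ to $T_k$, so there are at most $T_0T_k$ such points. By~\eqref{eq:norm}, $T_0\le2\sqrt{Kn}$. Combining this with~\eqref{eq:tail} proves~\eqref{eq:round}.

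For the last claim, take $k=\lceil K\log q\rceil$. The claim is trivial if $k>q$. Otherwise, the $k$ largest clusters contain at most $km$ correctly matched points, and~\eqref{eq:round} bounds the rest.
\end{proof}

For example, let $d$ be fixed, and let $q\to\infty$ with $m/q^2\to\infty$. Then the fraction of correctly clustered points tends to zero on ideal data, for every choice of the centers and of $\lambda>0$.

\section{Exact Recovery up to the Threshold}\label{sec:lower}

Theorem~\ref{th:recovery} gives the lower bound in~\eqref{eq:main}.

\begin{theorem}\label{th:recovery}
Fix $\epsilon\in(0,2/\pi)$. Consider the ideal data of Example~\ref{ex:ideal} with $q\le(2/\pi-\epsilon)d^2$ independent standard Gaussian centers in $\R^d$. With probability tending to one as $d\to\infty$, uniformly in $q$, the following holds for every $m\ge1$. There is a $\lambda_0>0$, depending on $G$ and $m$, such that for $0<\lambda<\lambda_0$ the global minimizers of~\eqref{prob} are exactly the matrices obtained from $Y$ by permuting columns and changing their signs. For each such $\lambda$, the same is true for all data matrices in a neighborhood of $A$.
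\end{theorem}

The difficulty is that a competitor may use any number of its columns to span the data, and may adapt them to the centers. Section~\ref{sec:gauss} shows that, on average, a redundant system represents a Gaussian vector no more cheaply than an orthonormal basis does. Section~\ref{sec:cert} makes this uniform over all competitors and completes the proof.

\subsection{A Gaussian inequality}\label{sec:gauss}

Lemma~\ref{le:cone} treats a single simplicial cone.

\begin{lemma}\label{le:cone}
Let $S\in\R^{d\times d}$ be symmetric with $0\prec S\preceq I$. If $\beta\in[0,\infty)^d$ has density proportional to $\exp(-\beta^TS\beta/2)$, then $\E\|\beta\|_1\ge c_0d$.
\end{lemma}

\begin{proof}
Let $p_j$ be the density of $\beta_j$, and put $\mu_j=\E\beta_j$ and $a_j=p_j(0)>0$. Integrating the gradient of the joint density over the orthant gives $S\mu=a$. Since $S^2\preceq S$,
\begin{equation}\label{eq:vec}
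\sum_j a_j(\mu_j-a_j)=\mu^TS\mu-\|S\mu\|^2\ge0 .
\end{equation}

We next derive two bounds for each marginal. Write $e^{-S_{jj}x^2/2}=e^{-x^2/2}\,\E e^{x\zeta}$, where $\zeta$ is a centered Gaussian variable with variance $1-S_{jj}\ge0$. Integrating out the other coordinates shows that $p_j(x)=e^{-x^2/2}\int e^{xz}\,\nu(dz)$ for a positive measure $\nu$. Thus $p_j$ is a mixture of the densities $\varphi(x-z)/\Phi(z)$ on $[0,\infty)$. Such a density has the value $\psi(z)$ at zero and the mean $z+\psi(z)$. Since $\psi(0)=c_0$ and $\psi'(0)=-c_0^2$, fact (F4) gives $\psi(z)+c_0^2z\ge c_0$. Averaging over the mixture yields $c_0^2\mu_j+(1-c_0^2)a_j\ge c_0$, that is,
\begin{equation}\label{eq:tangent}
\mu_j-c_0\ge-\theta(a_j-c_0),\qquad\theta=c_0^{-2}-1 .
\end{equation}
By (F3), the hazard rate of $p_j$ is at least $a_j$. Hence $\Pr(\beta_j>x)\le e^{-a_jx}$, and $a_j\mu_j\le1$.

Let $\kappa=\theta c_0$, which lies in $(0,1/2)$. We claim that
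\begin{equation}\label{eq:scalar}
\mu_j-c_0\ge\kappa a_j(\mu_j-a_j).
\end{equation}
If $\kappa a_j\le1$, then by~\eqref{eq:tangent} the difference of the two sides is
\[
(1-\kappa a_j)(\mu_j-c_0)+\kappa a_j(a_j-c_0)\ge(a_j-c_0)\big(\kappa(1+\theta)a_j-\theta\big)=\frac\theta{c_0}(a_j-c_0)^2\ge0 .
\]
If $\kappa a_j>1$, then $a_j>2$, and the right side of~\eqref{eq:scalar} is at most $\kappa-a_j<-1<\mu_j-c_0$. Summing~\eqref{eq:scalar} over $j$ and using~\eqref{eq:vec} completes the proof.
\end{proof}

Lemma~\ref{le:width} follows by decomposing $\R^d$ into such cones.

\begin{lemma}\label{le:width}
Let $Q\in\R^{p\times d}$ have rank $d$ and $\|Q\|_2\le1$, and let $g\in\R^d$ be standard Gaussian. Then
\[
\E\max\{\ip yg:\|Qy\|_\infty\le1\}\ge c_0d .
\]
\end{lemma}

\begin{proof}
By polarity, the maximum is the norm of $g$ whose unit ball is the convex hull of the rows of $Q$ and their negatives. Triangulate each facet of this polytope without adding vertices. The cones over the resulting $(d-1)$-dimensional simplices cover $\R^d$ and overlap in null sets.

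Fix one simplex, and let $V\in\R^{d\times d}$ have its vertices as columns. They are linearly independent, so up to sign they are rows of $Q$ with distinct indices. Hence $0\prec V^TV\preceq I$. On the corresponding cone, $g=V\beta$ with $\beta\ge0$, and the norm of $g$ equals $\|\beta\|_1$. Conditionally on this cone, $\beta$ has the density in Lemma~\ref{le:cone} with $S=V^TV$. Averaging over the cones proves the claim.
\end{proof}

\subsection{Global optimality analysis}\label{sec:cert}

Until the end of the proof of Lemma~\ref{le:rigid}, let $q=\lfloor(2/\pi-\epsilon)d^2\rfloor$, let $G\in\R^{q\times d}$ be standard Gaussian with rows $g_a^T$, and let $L=\log d$. The letters $C$ and $c$ denote positive constants that depend only on $\epsilon$, and $d$ is sufficiently large. Define $\delta\in(0,1/3)$ and $R>1$ by
\[
(1-3\delta)^2c_0^2=2/\pi-\epsilon,\qquad\sqrt{1-R^{-2}}=1-\delta/2 .
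\]
In particular, $\sqrt q\le(1-3\delta)c_0d$.

Let $p=\lfloor d^{1.1}\rfloor$. By (F2), the set $\{Q\in\R^{p\times d}:\|Q\|_2\le1\}$ contains a $(1/d)$-net $\mathcal N$ in the spectral norm with $|\mathcal N|\le\exp(Cd^{2.1}L)$. For $Q\in\mathcal N$, define
\[
h_Q(g)=\max\{\ip yg:\|Qy\|_\infty\le1,\ \|y\|_\infty\le R\}.
\]
Let $y_Q(g)$ be the first maximizing vertex in a fixed ordering of the vertices of this polytope. Note that $\|y_Q(g)\|\le R\sqrt d$. Lemma~\ref{le:random} collects all the properties of the centers that are needed.

\begin{lemma}\label{le:random}
With probability tending to one, the following statements hold.
\begin{enumerate}
\item[(i)] $\|G\|_2\le\sqrt q+2\sqrt d$, $\ d/2\le\|g_a\|^2\le2d$, and $|\ip{g_a}{g_b}|\le d^{2/3}$ for all $a\ne b$.
\item[(ii)] $\|G^Tu\|\le5(\sqrt d\,\|u\|+\sqrt L\,\|u\|_1)$ for all $u\in\R^q$.
\item[(iii)] For every $Q\in\mathcal N$, there is a set $E\subseteq\{1,\dots,q\}$ with $|E|\le3\lceil d^{1.6}\rceil$ such that, for all distinct $a,b\notin E$,
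\[
h_Q(g_a)\ge(1-\delta)c_0d,\qquad|\ip{y_Q(g_a)}{g_b}|\le d^{0.8}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) follows from (F1) and a union bound. For the inner products, condition on one of the two vectors.

For (ii), let $s=\lceil d/L\rceil$. There are at most $q^s\le e^{4d}$ sets of $s$ rows. By (F1) with $t=3\sqrt d$, all the corresponding submatrices have spectral norm at most $5\sqrt d$, with probability at least $1-e^{-d/2}$. Split $u$ into blocks $u^{(1)},u^{(2)},\dots$ of $s$ entries in order of decreasing magnitude, where the last block may be shorter. Then $\|u^{(i+1)}\|\le\|u^{(i)}\|_1/\sqrt s$. Therefore $\|G^Tu\|\le5\sqrt d\,(\|u\|+\|u\|_1/\sqrt s)$, which gives (ii).

For (iii), fix $Q$ and apply Lemma~\ref{le:width} to
\[
\tilde Q=\begin{pmatrix}(1-\delta/2)Q\\ R^{-1}I_d\end{pmatrix},
\]
which has rank $d$ and spectral norm at most one. If $\|\tilde Qy\|_\infty\le1$, then $(1-\delta/2)y$ is feasible in the definition of $h_Q$. Hence $\E h_Q(g)\ge(1-\delta/2)c_0d$.

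Call an index $a$ bad if it violates the first inequality in (iii). Since $h_Q$ is $R\sqrt d$-Lipschitz, this has probability at most $e^{-cd}$ by (F1). Call an ordered pair $(a,b)$ bad if it violates the second inequality. Conditioning on $g_a$ shows that this has probability at most $2\exp(-d^{0.6}/(2R^2))$. Events that involve disjoint sets of indices are independent. With $N=\lceil d^{1.6}\rceil$, the probability that there are $N$ bad indices or $N$ pairwise disjoint bad pairs is therefore at most
\[
\big(qe^{-cd}\big)^N+\big(2q^2e^{-d^{0.6}/(2R^2)}\big)^N\le\exp(-cd^{2.2}).
\]
The union bound over $\mathcal N$ tends to zero. Outside the union of these events, let $E$ consist of the bad indices and the indices in a maximal family of disjoint bad pairs.
\end{proof}

Lemma~\ref{le:rigid} is the central step. It is applied later to $U=Y^TX$.

\begin{lemma}\label{le:rigid}
Suppose that statements (i)--(iii) of Lemma~\ref{le:random} hold and $d$ is sufficiently large. If $U\in\R^{q\times q}$ satisfies
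\[
\|U\|_2\le1,\qquad UU^TG=G,\qquad\|U\|_1\le q,
\]
then $U$ is a signed permutation matrix.
\end{lemma}

\begin{proof}
Let $u_j$ be the columns of $U$, and put $t_j=\|u_j\|_1$. Then $\|u_j\|\le1$ and $\sum_jt_j\le q\le d^2$. For any $Z\in\R^{q\times d}$ with rows $z_a^T$, the matrix $H=ZG^T$ has entries $H_{ab}=\ip{z_a}{g_b}$. The equation $UU^TG=G$ gives
\begin{equation}\label{eq:cert}
\trace(H)=\sum_j\ip{Z^Tu_j}{G^Tu_j}=\sum_ju_j^THu_j .
\end{equation}
We will choose $Z$, depending on $U$, so that the $j$-th term can be compared with $t_j$.

Columns of small one norm are handled by the following estimate. Suppose that a matrix $M$ has diagonal entries in $[0,1]$ and off-diagonal entries of magnitude at most $\eta$. If $\|u\|\le1$, $t=\|u\|_1$, and $\eta(t+1)\le1/2$, then
\begin{equation}\label{eq:coh}
u^TMu\le\|u\|^2+\eta(t^2-\|u\|^2)\le t-\tfrac12(t-\|u\|)-\|u\|(1-\|u\|)\le t .
\end{equation}
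Equality $u^TMu=t$ forces $u=0$ or $u=\pm e_a$ for some $a$.

Let $W=\{j:t_j>d/L^2\}$. There are two cases.

\medskip\noindent\emph{Case 1: $|W|>d/L^5$.} We show that this is impossible. Divide the columns into the classes
\[
J_1=\{j:t_j>d^{0.9}\},\quad J_2=\{j:d^{0.1}<t_j\le d^{0.9}\},\quad J_3=\{j:t_j\le d^{0.1}\}.
\]
Then $|J_1|\le p$. Also $W\subseteq J_1$, so $\sum_{j\in J_1}t_j\ge d^2/L^7$.

Pad $U_{J_1}^TG/\|G\|_2$ with zero rows to a $p\times d$ matrix. Its spectral norm is at most one, so it lies within $1/d$ of some $Q\in\mathcal N$. With the set $E$ from (iii) for this $Q$, define
\[
z_a=\frac{y_Q(g_a)}{h_Q(g_a)}\quad(a\notin E),\qquad z_a=0\quad(a\in E).
\]
Then $\trace(H)=q-|E|$ and $\|z_a\|\le C/\sqrt d$. In particular, $\|U^TZ\|\le\|Z\|\le C\sqrt d$.

For $j\in J_1$ and $a\notin E$, the constraints $\|Qy_Q(g_a)\|_\infty\le1$ and $\|y_Q(g_a)\|\le R\sqrt d$ give
\[
|\ip{z_a}{G^Tu_j}|\le\frac{\|G\|_2(1+R/\sqrt d)}{(1-\delta)c_0d}\le(1+o(1))\frac{1-3\delta}{1-\delta}\le1-\delta .
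\]
Therefore
\begin{equation}\label{eq:J1}
u_j^THu_j=\sum_a(u_j)_a\ip{z_a}{G^Tu_j}\le(1-\delta)t_j\qquad(j\in J_1).
\end{equation}

For $j\in J_2$, statement (ii) gives $\|G^Tu_j\|^2\le50(d+Lt_j^2)\le CLd^{0.9}t_j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:J2}
\sum_{j\in J_2}u_j^THu_j\le\|U^TZ\|\Big(\sum_{j\in J_2}\|G^Tu_j\|^2\Big)^{1/2}\le C\sqrt L\,d^{1.95}.
\end{equation}

For $J_3$, write $G=G'+G''$, where $G''$ keeps the rows indexed by $E$ and is zero elsewhere. The matrix $M=ZG'^T$ has diagonal entries in $\{0,1\}$. By (iii), its off-diagonal entries have magnitude at most $Cd^{-0.2}$. Thus~\eqref{eq:coh} applies to every $u_j$ with $j\in J_3$. Since $\|G''\|^2\le2d|E|$,
\begin{equation}\label{eq:J3}
\sum_{j\in J_3}u_j^THu_j\le\sum_{j\in J_3}t_j+\|U^TZ\|\,\|U^TG''\|\le\sum_{j\in J_3}t_j+Cd^{1.8}.
\end{equation}

Substituting~\eqref{eq:J1}--\eqref{eq:J3} into~\eqref{eq:cert} yields
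\[
q-3\lceil d^{1.6}\rceil\le q-\delta d^2/L^7+C\sqrt L\,d^{1.95},
\]
which is false for large $d$.

\medskip\noindent\emph{Case 2: $|W|\le d/L^5$.} Let $\Pi$ be the orthogonal projection of $\R^d$ onto the orthogonal complement of $\spn\{G^Tu_j:j\in W\}$. In this case, define
\[
E=\{a:\|(I-\Pi)g_a\|^2>d/L^2\}.
\]
Since $\|G(I-\Pi)\|^2\le|W|\,\|G\|_2^2\le d^3/L^5$, we have $|E|\le d^2/L^3$. Put
\[
z_a=\frac{\Pi g_a}{\|\Pi g_a\|^2}\quad(a\notin E),\qquad z_a=\frac{g_a}{\|g_a\|^2}\quad(a\in E).
\]
All denominators are at least $d/4$, and all diagonal entries of $H$ equal one. For $a\notin E$ and $b\ne a$, statement (i) gives $|\ip{\Pi g_a}{g_b}|\le d^{2/3}+\sqrt2\,d/L$. Together with (i) for $a\in E$, this bounds all off-diagonal entries of $H$ by $C/L$ in magnitude.

Fix a column $u=u_j$, and let $t=t_j$. We have
\[
Z^Tu=\Pi G^Tu'+G^Tu'',
\]
where $u'$ is supported outside $E$, $u''$ is supported in $E$, and $|u'_a|,|u''_a|\le4|u_a|/d$. Consider three ranges of $t$.
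\begin{itemize}
\item If $t\le\sqrt L$, then~\eqref{eq:coh} applies with $M=H$. Hence $u^THu\le t$, with equality only if $u=0$ or $u=\pm e_a$.
\item If $\sqrt L<t\le d/L^2$, then applying (ii) to $u$, $u'$, and $u''$ gives
\[
u^THu\le\frac Cd\big(\sqrt d+\sqrt L\,t\big)^2\le C\Big(\frac1{\sqrt L}+\frac1L\Big)t<t .
\]
\item If $t>d/L^2$, then $\Pi G^Tu=0$, so $u^THu=\ip{G^Tu''}{G^Tu}$. Here $\|u''\|\le4/d$ and $\|u''\|_1\le4\sqrt{|E|}/d\le4L^{-3/2}$. By (ii), $\|G^Tu''\|\le C/L$ and $\|G^Tu\|\le C\sqrt L\,t$. Hence $u^THu\le Ct/\sqrt L<t$.
\end{itemize}
Now~\eqref{eq:cert} gives $q=\sum_ju_j^THu_j\le\sum_jt_j\le q$, so equality holds in every term. Each column is therefore zero or a signed canonical basis vector. Since $\sum_jt_j=q$, no column is zero. Since $\|U\|_2\le1$, no basis vector occurs twice.
\end{proof}

To pass from the constraint $f(X)=0$ to a positive $\lambda$, we also need the one norm to grow linearly near $Y$.

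\begin{lemma}\label{le:local}
Let $Y$ be a nonnegative balanced partition matrix with clusters of size $m$. There are $\rho,\omega>0$ such that $\|X\|_1\ge\|Y\|_1+\omega\|X-Y\|$ for all $X\in\F$ with $\|X-Y\|<\rho$.
\end{lemma}

\begin{proof}
The constants in this proof may depend on $q$ and $m$. Let $\Delta$ agree with $X$ outside the support of $Y$ and be zero on it, so that $\|\Delta\|\le\|X-Y\|$. Write the $j$-th column of $X-\Delta$ as $s_jy_j+v_j$, where $v_j$ is supported in $C_j$ and orthogonal to the column $y_j$ of $Y$.

Near $Y$, the numbers $s_j$ are close to one and the entries of $\alpha=X^T\one$ are close to $\sqrt m$. The equation $X\alpha=\one$ then gives $X_{ij}=1/\alpha_j+O(\|\Delta\|)$ for $i\in C_j$. Hence $\|v_j\|=O(\|\Delta\|)$. From $1=s_j^2+\|v_j\|^2+\|\Delta e_j\|^2$, we obtain $s_j=1-O(\|\Delta\|^2)$. It follows that $\|X-Y\|=O(\|\Delta\|)$ and
\[
\|X\|_1\ge\sqrt m\sum_js_j+\|\Delta\|_1\ge\|Y\|_1+\|\Delta\|-O(\|\Delta\|^2).
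\]
The claim follows for small $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:recovery}]
Append independent Gaussian centers until there are $\lfloor(2/\pi-\epsilon)d^2\rfloor$ of them, and assume that the statements of Lemma~\ref{le:random} hold for the enlarged family. The conclusion of Lemma~\ref{le:rigid} then also holds for the original $q$ centers, as is seen by applying it to the block diagonal matrix $\mathrm{diag}(U,I)$.

Let $\Sigma$ be the finite set of matrices obtained from $Y$ by signed permutations of the columns. Suppose that $X\in\F$ satisfies $f(X)=0$ and $\|X\|_1\le q\sqrt m$, and put $U=Y^TX$. Then $\|U\|_2\le1$, and $XX^TA=A$ implies $UU^TG=G$. Summing the entries of $X$ within each cluster gives $\sqrt m\,\|U\|_1\le\|X\|_1$, so $\|U\|_1\le q$. By Lemma~\ref{le:rigid}, $U$ is a signed permutation matrix. Hence $\|X-YU\|^2=2q-2\|U\|^2=0$, and $X\in\Sigma$.

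Take $\rho$ and $\omega$ from Lemma~\ref{le:local}. By the previous paragraph, $f$ is positive on the compact set
\[
\{X\in\F:\dist(X,\Sigma)\ge\rho,\ \|X\|_1\le q\sqrt m\}.
\]
Let $f_0>0$ be a lower bound for $f$ on this set, and put $\lambda_0=f_0/(q\sqrt m)$. Let $0<\lambda<\lambda_0$. Every $X\in\F$ with $\dist(X,\Sigma)\ge\rho$ has $f(X)\ge f_0$ or $\|X\|_1>q\sqrt m$, so $F_\lambda(X)>\lambda q\sqrt m=F_\lambda(Y)$. If $\dist(X,\Sigma)<\rho$, then Lemma~\ref{le:local} and $f\ge0$ give $F_\lambda(X)\ge F_\lambda(Y)+\lambda\omega\dist(X,\Sigma)$. By compactness, there is an $\omega'>0$ such that
\begin{equation}\label{eq:growth}
F_\lambda(X)\ge F_\lambda(Y)+\omega'\dist(X,\Sigma)\qquad\text{for all }X\in\F .
\end{equation}
Thus $\Sigma$ is the set of global minimizers.

Finally, $f(X)=\|A\|^2-\trace(X^TAA^TX)$ on $\F$. Replacing $A$ by $\tilde A$ changes $f$ by a function that is constant on $\Sigma$ and has Lipschitz constant at most $2\sqrt q\,\|\tilde A\tilde A^T-AA^T\|_2$ on $\F$. If this constant is less than $\omega'$, then~\eqref{eq:growth} shows that the set of global minimizers is unchanged.
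\end{proof}

\section{Conclusions and Future Work}\label{sec:con}

The largest number of equal clusters that a global minimizer of the $\ell_1$-penalized Riemannian $k$-means model can represent in dimension $d$ is $(2/\pi+o(1))d^2$, as the dimension and the cluster size tend to infinity. Ideal data with Gaussian centers attain this number. Above it, no choice of $\lambda$ makes the model exact for a balanced partition, and for large $n$ the rounding of~\cite{HWGV22} gains at most a logarithmic factor.

Several questions remain. We do not know whether the logarithmic factor in Theorem~\ref{th:round} is necessary. Theorem~\ref{th:recovery} is asymptotic in $d$, and it does not quantify $\lambda_0$ or the admissible noise. Finally, by Lemma~\ref{le:local}, the true partition of ideal data is a strict local minimizer for every $q$ and every $\lambda>0$. A local method started near it may therefore return it even above the threshold. It would be useful to know which initializations have this property.

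\end{document}
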